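# A Short Convergence Proof for Private and Byzantine-Robust Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DP-RSA algorithm of Zhu and Ling pursues differential privacy (DP) and Byzantine-robustness by transmitting randomized signs of model differences. Their main theorem states that, for weakly convex costs, the mean squared gradient of a Moreau envelope is $O(1/\sqrt T)$ plus an error to which attacks and privacy noise contribute additively. We give a short proof of this theorem, with the same dependence on every parameter. The iteration is analyzed without proximal points or strong convexity: we expand the squared distance to an arbitrary point and take an infimum over that point. The resulting estimate also covers the Sign-Gaussian mechanism, for which the cost function in the theorem changes along the run. Separately, we give an elementary privacy bound for that mechanism and show that its noise threshold must depend on the dimension.

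## 1 Introduction

In federated learning, a master node trains a model with workers that keep their data locally. Neither side can fully trust the other. The master may infer private records from the messages it receives, and Byzantine workers may send messages designed to spoil the model.

The usual remedies interfere, because the noise added for privacy also conceals attacks [Guerraoui et al., 2021]. Robust stochastic model aggregation (RSA) limits the influence of each worker by accepting only a vector of signs [Li et al., 2019]. Zhu and Ling [2022] randomize these signs to obtain DP-RSA. Their main result, Theorem 3 of their paper, bounds the learning error by $O(\lambda^2[b^2+(1-\tilde\gamma)^2(r^2+r)])$. Here $b$ and $r$ count the Byzantine and regular workers, $\lambda$ is a penalty parameter, and $1-\tilde\gamma$ bounds the probability that a sign is flipped.

Their proof follows Davis and Drusvyatskiy [2018; 2019], who introduced the Moreau envelope as a potential for the stochastic subgradient method. One attaches a proximal point to each iterate and shows that the expected step moves toward it. Zhu and Ling do this through strong convexity of the proximal subproblem and three separate error estimates with two free parameters. Recent analyses of unbiased methods keep the same plan [Schaipp et al., 2026, Lemma 3.5]. The most economical version we know is that of Huynh and Huynh [2026, Lemma 3.1], who replace strong convexity by a comparison of two function values.

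In this paper, we dispense with the estimate of progress toward a proximal point. The expected step supplies a quadratic lower model of the cost, and we give the potential exactly the curvature of that model. The comparison point then enters the one-step inequality only through the expression whose infimum defines the potential. Taking this infimum closes the recursion.

Our contributions are the following.

- We prove the convergence theorem of DP-RSA in three short steps (Theorem 1). A proximal point appears only in the last step, to express the result in the required stationarity measure.
- We deduce the version with state-dependent penalty weights that the Sign-Gaussian mechanism calls for (Corollary 1). The original telescoping argument does not account for this dependence.
- We prove a corrected Sign-Gaussian privacy guarantee from one integral (Proposition 1). The convergence proof does not use it.

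## 2 Problem Formulation

There is one master node, a set $\mathcal R$ of $r$ regular workers, and a set $\mathcal B$ of $b$ Byzantine workers. Put $K=r+b$. Worker $k\in\mathcal R$ has the cost $f_k=\mathbb E f_k(\cdot,\zeta_k)$ on $\mathbb R^d$, and the distributions of the samples $\zeta_k$ may differ between workers. The master holds a regularizer $f_0$.

Stack the master's model $x_0$ and the regular workers' models $x_k$ into $x\in\mathbb R^{(r+1)d}$. For $\lambda>0$ and $\gamma\in[0,1]$, the penalized cost is
$$
h(x)=f_0(x_0)+\sum_{k\in\mathcal R}\big(f_k(x_k)+\gamma\lambda\|x_k-x_0\|_1\big). \tag{1}
$$
Norms without a subscript are Euclidean.

### 2.1 Differential Privacy

A mechanism is $(\epsilon,0)$-DP if passing to an adjacent input multiplies the probability of any set of outputs by at most $e^\epsilon$ [Dwork and Roth, 2014]. Like Zhu and Ling, we consider one round of communication.

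## 3 Algorithm Description

The algorithm and both mechanisms are those of Zhu and Ling [2022].

### 3.1 Model Aggregation

Fix an initial point $x^0$. In round $t$, regular worker $k$ computes a stochastic gradient $g_k^t$ and the vector $s_k^t=\operatorname{sign}(x_0^t-x_k^t)\in\{\pm1\}^d$, where $\operatorname{sign}(0)=1$. It uploads a randomized version $m_k^t$ of $s_k^t$. Byzantine worker $j$ uploads any $m_j^t\in\{\pm1\}^d$, possibly after seeing all the other messages. The update is $x^{t+1}=x^t-\alpha G^t$, where
$$
G_k^t=g_k^t-\lambda s_k^t\quad(k\in\mathcal R),\qquad
G_0^t=\nabla f_0(x_0^t)+\lambda\sum_{j\in\mathcal R\cup\mathcal B}m_j^t. \tag{2}
$$

### 3.2 DP Mechanisms

Write $\mathbb E_t$ for expectation given the history before round $t$. Let $p_{k,i}^t$ be the conditional probability that the $i$-th sign of worker $k$ is sent unchanged. Then
$$
\mathbb E_t\, m_{k,i}^t=(2p_{k,i}^t-1)\,s_{k,i}^t. \tag{3}
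$$

**Sign-Flipping** keeps each sign with probability $p_{k,i}^t=\gamma$.

**Sign-Gaussian** sends $\operatorname{sign}(u_k^t+e_k^t)$, where $u_k^t=x_0^t-x_k^t$ and $e_k^t\sim\mathcal N(0,\sigma^2I_d)$. Thus $p_{k,i}^t=\Phi(|u_{k,i}^t|/\sigma)$, with $\Phi$ the standard normal distribution function.

## 4 Theoretical Analysis

We work under the assumptions of Zhu and Ling.

**Assumption 1 (Weak Convexity).** There is $\rho\ge0$ such that, for all $k\in\mathcal R\cup\{0\}$ and $z,z'\in\mathbb R^d$,
$$
f_k(z')\ge f_k(z)+\langle\nabla f_k(z),z'-z\rangle-\tfrac\rho2\|z'-z\|^2 .
$$

**Assumption 2 (Bounded Gradient).** For $k\in\mathcal R$, we have $\mathbb E_t g_k^t=\nabla f_k(x_k^t)$ and $\mathbb E_t\|g_k^t\|^2\le M^2$. Also $\|\nabla f_0\|\le M$ everywhere.

**Remark 1.** The original proof tacitly uses two further conditions, which we make explicit. Neither can be dropped. To see this, take $d=r=1$, $b=0$ and Sign-Flipping with $\gamma=1$, so that the claimed learning error is zero.

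(i) *The cost $h$ is bounded below.* Its infimum enters the original constant $\Delta_1$. If $f_0(z)=f_1(z)=z$, the envelope gradient has inner product $2$ with $(1,1)$ everywhere, so it cannot become small.

(ii) *Ties are broken consistently.* In (2) we read $\operatorname{sign}(x_k^t-x_0^t)$ as $-s_k^t$, which changes nothing except at ties. Suppose instead that both signs were $+1$ at a tie, and let $f_0(z)=f_1(z)=2\lambda\sqrt{1+z^2}$. The algorithm would never leave the nonstationary point $x_0=x_1=-1/\sqrt3$, where both derivatives equal $-\lambda$.

### 4.1 DP Guarantee

Sign-Flipping is randomized response, with privacy loss $\ln\frac{\gamma}{1-\gamma}$ per coordinate for $\frac12\le\gamma<1$. For Sign-Gaussian, write $\Pr(m\mid u)$ for the probability of message $m$ when the model difference is $u$.

**Proposition 1.** *If $\|u\|_\infty,\|u'\|_\infty\le 3\sigma/2$, then for every $m\in\{\pm1\}^d$,*
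$$
\left|\ln\frac{\Pr(m\mid u)}{\Pr(m\mid u')}\right|\le\frac{2\|u-u'\|_1}{\sigma}.
$$

On such inputs, with $\ell_2$-sensitivity $\Delta u$, the mechanism is therefore $(\epsilon,0)$-DP whenever $\sigma\ge2\sqrt d\,\Delta u/\epsilon$. For $d\le4$ this covers the threshold $\sigma>4\Delta u/\epsilon$ of Zhu and Ling [2022, Theorem 2]. Appendix A gives the proof and shows that their threshold is insufficient in high dimension. Privacy amplification by taking signs is studied further by Jin and Dai [2025].

### 4.2 Convergence Analysis

By Assumption 1, $h+\frac\rho2\|\cdot\|^2$ is finite and convex. For any such $h$ and any $\bar\rho>\rho$, the minimum in the Moreau envelope
$$
h_{1/\bar\rho}(x)=\min_y\Big\{h(y)+\tfrac{\bar\rho}2\|x-y\|^2\Big\}
$$
is attained at a unique proximal point $\hat x$, and
$$
\nabla h_{1/\bar\rho}(x)=\bar\rho\,(x-\hat x) \tag{4}
$$
[Davis and Drusvyatskiy, 2019, Section 2.2]. This standard formula identifies the quantity to be bounded. It is the only outside result that the proof uses.

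**Theorem 1 (Convergence of DP-RSA; Zhu and Ling, Theorem 3).** *Let Assumptions 1 and 2 hold, and let $h$ be bounded below. Suppose that $0\le\tilde\gamma\le\gamma\le1$ and that $p_{k,i}^t\ge\tilde\gamma$ for all $k,i,t$. Take $\alpha=1/\sqrt T$. Then for every $\bar\rho>\rho$ and every Byzantine strategy,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla h_{1/\bar\rho}(x^t)\|^2\le\frac{\Delta_1}{\sqrt T}+\Delta_2,
\qquad
\Delta_1=\frac{8\bar\rho D+2\bar\rho^2L^2}{\mu},\quad
\Delta_2=\frac{4\bar\rho^2B^2}{\mu^2},
$$
*where $\mu=\bar\rho-\rho$, $D=h_{1/\bar\rho}(x^0)-\inf h$, and*
$$
L^2=2(r+1)M^2+2(r+K^2)\lambda^2d,\qquad
B^2=5\lambda^2d\,\big[b^2+(1-\tilde\gamma)^2(r^2+r)\big].
$$

The proof is in Appendix B. For Sign-Flipping, take $\tilde\gamma=\gamma$.

For Sign-Gaussian, Zhu and Ling set $\gamma=\max_i p_{k,i}^t$ and $\tilde\gamma=\min_i p_{k,i}^t$. If these are read as uniform bounds, Theorem 1 applies directly. Read literally, they are random and depend on the worker and the round, so the cost (1) changes along the run. The next statement, proved in Appendix C, covers that reading.

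**Corollary 1 (State-Dependent Weights).** *Let Assumptions 1 and 2 hold, let $\alpha=1/\sqrt T$ and $\bar\rho>\rho$, and suppose that the cost $h$ with $\gamma=1$ is bounded below. Put $\tilde\gamma^t=\min_{k,i}p_{k,i}^t$. Let $h^t$ be the cost (1) with any history-dependent weights $\gamma_k^t\in[\tilde\gamma^t,1]$ in place of $\gamma$. Then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla h^t_{1/\bar\rho}(x^t)\|^2\le\frac{2\Delta_1}{\sqrt T}+3\Delta_2,
$$
*where $(1-\tilde\gamma)^2$ in $\Delta_2$ stands for $\frac1T\sum_{t<T}\mathbb E(1-\tilde\gamma^t)^2$.*

**Remark 2 (Relation to earlier proofs).** Several ingredients are borrowed.

- Using an envelope as the potential is due to Davis and Drusvyatskiy. Their inequality (2.7) in [2018] already bounds a gap in function values, evaluated at the proximal point.
- Expanding a squared distance is the classical argument for convex problems [Nemirovski et al., 2009].
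- Absorbing an error into a quadratic term plus a constant is familiar from inexact oracles [Devolder et al., 2014].
- Huynh and Huynh [2026] also use $h_{1/\bar\rho}\le h$ in place of strong convexity.

The simplification offered here is the matching of curvatures followed by an infimum, which we have not seen in these works. Compared with Zhu and Ling, it removes the proximal points from the recursion, the strong convexity estimate, and the separate handling of three error terms. The Huynh–Huynh argument, specialized to weak convexity, is about as short as ours, but it treats an unbiased oracle and a fixed cost. Against it, the saving is in prerequisites rather than lines. Our recursion needs no minimizer, and hence no existence, selection or property of one. This is also why Corollary 1 needs no stability estimate for proximal maps.

## 5 Conclusions

The convergence of DP-RSA follows from a quadratic lower model, the expansion of a square, and an infimum. Attacks and privacy noise enter the lower model through a single bound on the bias of the step, which explains their additive effect. The recursion controls all comparison points at once, so it serves both fixed and state-dependent penalty weights.

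## Appendix A: Proof of Proposition 1

*Proof.* For every real $a$,
$$
\frac{\Phi(a)}{\Phi'(a)}=\int_0^\infty e^{as-s^2/2}\,ds, \tag{5}
$$
and the right side increases with $a$. For $a\ge-3/2$, the inequality $e^z\ge1+z$ shows that it is at least
$$
\int_0^\infty e^{-2s}e^{(s-s^2)/2}\,ds\ge\int_0^\infty e^{-2s}\Big(1+\frac{s-s^2}{2}\Big)ds=\frac12 .
$$
(This value is a special case of the bound of Birnbaum [1942].) Hence $\ln\Phi$ is $2$-Lipschitz on $[-3/2,\infty)$. Apply this to each term of $\ln\Pr(m\mid u)=\sum_i\ln\Phi(m_iu_i/\sigma)$. ∎

*The dimension cannot be ignored.* Let $0<\epsilon<8$, $d\ge40$ and $\sigma=5\Delta u/\epsilon$. Take $u=0$, $u'=-(\Delta u/\sqrt d)\mathbf 1$ and $m=\mathbf 1$. These choices satisfy the hypotheses of Zhu and Ling's Theorem 2. By (5), $(\ln\Phi)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$. The privacy loss is therefore at least $\epsilon\sqrt{2d/\pi}/5>\epsilon$.

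The inputs must also be bounded in absolute value, since (5) gives $(\ln\Phi)'(a)\to\infty$ as $a\to-\infty$.

## Appendix B: Proof of Theorem 1

*Proof.* Put
$$
c=\frac\rho2+\frac\mu4=\frac{\bar\rho}2-\frac\mu4,\qquad
Q(x,y)=h(y)+c\|x-y\|^2,\qquad V(x)=\inf_yQ(x,y).
$$
Then $\inf h\le V\le h_{1/\bar\rho}\le h$. Applying $\|z+z'\|^2\le2\|z\|^2+2\|z'\|^2$ to each block of (2) gives $\mathbb E_t\|G^t\|^2\le L^2$.

**Step 1: a lower model.** Define $v$ by
$$
v_k=\nabla f_k(x_k^t)-\gamma\lambda s_k^t,\qquad
v_0=\nabla f_0(x_0^t)+\gamma\lambda\sum_{k\in\mathcal R}s_k^t .
$$
We have $\|y_0-y_k\|_1\ge\langle s_k^t,y_0-y_k\rangle$, with equality at $y=x^t$. Together with Assumption 1, this gives
$$
\langle v,y-x^t\rangle\le h(y)-h(x^t)+\tfrac\rho2\|y-x^t\|^2\quad\text{for all }y.
$$

Let $q=1-\tilde\gamma$. The numbers $1$, $\gamma$ and $2p_{k,i}^t-1$ all lie in $[1-2q,1]$. By (2) and (3), each coordinate of $\mathbb E_tG^t-v$ has absolute value at most $2q\lambda$ in a worker's block, and at most $(b+2qr)\lambda$ in the master's block. Thus
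$$
\|\mathbb E_tG^t-v\|^2\le\lambda^2d\,\big[(b+2qr)^2+4q^2r\big]\le B^2,
$$
because $(b+2qr)^2\le5(b^2+q^2r^2)$. Since $B\|y-x^t\|\le\frac\mu4\|y-x^t\|^2+B^2/\mu$, we obtain
$$
\langle\mathbb E_tG^t,y-x^t\rangle\le Q(x^t,y)-h(x^t)+B^2/\mu\quad\text{for all }y. \tag{6}
$$

**Step 2: an infimum.** For any $y$, expand the square and use (6):
$$
\begin{aligned}
\mathbb E_tV(x^{t+1})&\le\mathbb E_tQ(x^t-\alpha G^t,y)\\
&=Q(x^t,y)+2c\alpha\langle\mathbb E_tG^t,y-x^t\rangle+c\alpha^2\mathbb E_t\|G^t\|^2\\
&\le(1+2c\alpha)\,Q(x^t,y)-2c\alpha\big(h(x^t)-B^2/\mu\big)+c\alpha^2L^2 .
\end{aligned}
$$
Taking the infimum over $y$ replaces $Q(x^t,y)$ by $V(x^t)$. After rearranging,
$$
h(x^t)-V(x^t)\le\frac{V(x^t)-\mathbb E_tV(x^{t+1})}{2c\alpha}+\frac{\alpha L^2}2+\frac{B^2}\mu . \tag{7}
$$
(As $h$ is continuous, rational $y$ suffice, so null sets cause no difficulty. Each $V(x^t)$ is integrable because $\inf h\le V(x^t)\le Q(x^t,x^0)$.)

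Take expectations and average over $t$. The first term telescopes, and $V(x^0)-\mathbb EV(x^T)\le D$. Hence
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[h(x^t)-V(x^t)\big]\le\frac1{\sqrt T}\Big(\frac D{2c}+\frac{L^2}2\Big)+\frac{B^2}\mu . \tag{8}
$$

**Step 3: the stationarity measure.** For any $x$, (4) gives
$$
V(x)\le Q(x,\hat x)=h_{1/\bar\rho}(x)-\frac\mu4\|x-\hat x\|^2\le h(x)-\frac{\mu}{4\bar\rho^2}\|\nabla h_{1/\bar\rho}(x)\|^2 .
$$
Insert this into (8), multiply by $4\bar\rho^2/\mu$, and use $c\ge\bar\rho/4$. ∎

**Remark 3.** Zhu and Ling's appendix puts the randomized sign in the local update as well. Our bound $2q\lambda$ for a worker's block covers that variant too.

Their theorem leaves absolute constants unspecified. With the parameter choice suggested in their appendix, the values are
$$
\Delta_1=\frac{3\bar\rho D+\frac32\bar\rho^2L^2}{\mu},\qquad \Delta_2=\frac{9\bar\rho^2B^2}{5\mu^2},
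$$
and ours are within a factor of $3$ of these.

If strong convexity is allowed, the same proof improves both. Run Steps 1 and 2 with $c=\bar\rho/2$, which replaces $B^2/\mu$ by $B^2/(2\mu)$. Now $Q(x,\cdot)$ is $\mu$-strongly convex with minimizer $\hat x$, so $h(x)-V(x)\ge\frac\mu2\|x-\hat x\|^2$. This gives $\Delta_1=(2\bar\rho D+\bar\rho^2L^2)/\mu$ and $\Delta_2=\bar\rho^2B^2/\mu^2$.

## Appendix C: Proof of Corollary 1

*Proof.* Let $B_t$ be $B$ with $\tilde\gamma^t$ in place of $\tilde\gamma$. The derivation of (7) involves only round $t$. It therefore applies to the fixed cost $h$ with $\gamma=1$ and with $B_t$ in place of $B$. Thus (8) holds with $B^2=\frac1T\sum_{t<T}\mathbb EB_t^2$.

By Cauchy–Schwarz, $\sum_k\|z_k-z_0\|_1\le\sqrt{d(r^2+r)}\,\|z\|$ for every $z\in\mathbb R^{(r+1)d}$. Since $0\le1-\gamma_k^t\le1-\tilde\gamma^t$, the function $h-h^t$ is $(B_t/2)$-Lipschitz.

Let $y$ be the proximal point of $x^t$ for $h^t$, and put $w=\|x^t-y\|$. Its minimality gives $h^t(x^t)-h^t(y)\ge\frac{\bar\rho}2w^2$. Therefore
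$$
h(x^t)-V(x^t)\ge h(x^t)-h(y)-cw^2\ge\frac\mu4w^2-\frac{B_t}2w\ge\frac\mu8w^2-\frac{B_t^2}{2\mu}.
$$
By (4) applied to $h^t$,
$$
\|\nabla h^t_{1/\bar\rho}(x^t)\|^2=\bar\rho^2w^2\le\frac{8\bar\rho^2}{\mu}\big(h(x^t)-V(x^t)\big)+\frac{4\bar\rho^2B_t^2}{\mu^2}.
$$
Taking expectations, averaging over $t$ and using (8) yields the bound $2(\Delta_1/\sqrt T+\Delta_2)+\Delta_2$. ∎
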